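# Deep Hankel matrices under feedback of bounded power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lawrence, Loewen, Wang, Forbes and Gopaluni proved that the smallest singular value of a Gaussian Hankel matrix of fixed depth diverges with the number of samples $N$. We let the depth $L$ grow, and we allow a $k$-channel signal made of unit-variance sub-Gaussian noise plus arbitrary causal feedback of bounded power $b$. For fixed $k$, and under an explicit sample-size condition, the worst-case value of $\sigma_{\min}^2$ is $N\sqrt{1+\ell}\,e^{-2\ell}$ up to constant factors, where $\ell^2=kL\log(1+b)$. For fixed $b>0$ this gives a necessary and sufficient condition for divergence under every such feedback. The critical depth is asymptotic to $\log^2N/(4k\log(1+b))$. For independent Gaussian samples, we also find the leading term of the lower-tail exponent of $\sigma_{\min}$ over an explicit range of small levels.

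## 1. Introduction

A signal $z_0,\ldots,z_{N-1}\in\mathbb R^k$ and a depth $L\le N$ determine the $kL\times(N-L+1)$ matrix

$$
H_L(z)=\begin{bmatrix}
z_0&z_1&\cdots&z_{N-L}\\
z_1&z_2&\cdots&z_{N-L+1}\\
\vdots&\vdots&&\vdots\\
z_{L-1}&z_L&\cdots&z_{N-1}
\end{bmatrix}.
$$

Data-driven control uses such matrices as models and computes predictions with their pseudoinverses. The size of $\sigma_{\min}(H_L(z))$ therefore matters. The main theorem of Lawrence et al. (2024) treats $k=1$, fixed $L$ and independent standard normal samples. It gives a sequence $\epsilon_N\to0$ such that

$$
\Pr\big(1/\sigma_{\min}(H_L(z))\le\epsilon_N\big)\to1. \tag{1}
$$

Most signals in a control loop are not independent samples. A measured output is a response to the past plus sensor noise. An input is a controller command plus a probing signal. Both have the form

$$
z=f+w,
$$

where $w$ is fresh noise and $f$ is determined by the past. We ask how deep the matrix can be before (1) fails, when all that is known about $f$ is a bound $b$ on its power.

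Theorem 3 determines the worst-case smallest singular value up to constant factors, for sub-Gaussian $w$, bounded $b$ and the sample sizes in (3). Statement (1) is its special case with $f=0$ and $L$ fixed. For fixed $b>0$, Corollary 6 shows that (1) holds under every feedback exactly when

$$
\frac1{\log N}\left(\frac{\log^2N+\log N\log\log N}{4k\log(1+b)}-L\right)\to+\infty. \tag{2}
$$

The same method sharpens (1) in its original Gaussian setting. Within the range stated in Theorem 4,

$$
\Pr\big(\sigma_{\min}\le\varepsilon\sqrt N\big)=\exp\Big(-(1+o(1))\frac{N}{2L}\log^2\frac1\varepsilon\Big)\qquad\text{as }\varepsilon\to0.
$$

The closest earlier results are those of Djehiche et al. (2021), Ziemann (2022) and Cybenko (1980). Djehiche et al. show that independent sub-Gaussian samples give $\sigma_{\min}^2\asymp N$ with probability $1-\delta$ once $N\gtrsim L\log(L/\delta)$. At $b=0$ we recover their lower bound and sample size up to constants. Their theorem does not cover feedback, and its lower-tail exponent stays of order $N/L$ as $\varepsilon\to0$. Ziemann treats causal Gaussian processes, including autoregressions. His bound involves the smallest eigenvalue of a covariance matrix of the particular process, whereas ours depends on the feedback only through its power. Cybenko bounds the inverse of a Toeplitz matrix by a product over its reflection coefficients. For the covariance matrix of a scalar stationary sequence, the exponential rate $e^{-2\ell}$ can be deduced from his inequality. We treat finite records, nonlinear and time-varying feedback and several channels, and we find the sharp order of the prefactor.

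## 2. Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\sigma_{\min}(H)=\min_{\|p\|=1}\|H^\top p\|$. A vector $q\in\mathbb C^{kL}$ is read as a sequence $q_0,\dots,q_{L-1}\in\mathbb C^k$. Its transform is $\hat q(\theta)=\sum_jq_je^{\mathrm ij\theta}$, with Euclidean length $|\hat q(\theta)|$. The symbol $\int$ means $\int_{-\pi}^{\pi}d\theta/2\pi$, and polynomials under it are evaluated at $x=e^{\mathrm i\theta}$. The $kN$ scalar entries of a signal, ordered by time and then by channel, are $z(1),\dots,z(kN)$.

**Dither and feedback.** Fix a filtration $\mathcal F_0\subset\dots\subset\mathcal F_{kN}$, and write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_{s-1}]$.

**Definition 1.** An adapted signal $w$ is a *dither* with constant $K$ if, for all $s$ and all real $\lambda$,

$$
\mathbb E_sw(s)=0,\qquad \mathbb E_sw(s)^2=1,\qquad \mathbb E_se^{\lambda w(s)}\le e^{K^2\lambda^2/2}.
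$$

**Definition 2.** A signal $f$ is a *feedback* if each $f(s)$ is $\mathcal F_{s-1}$-measurable. It has *power at most $b$* if $\|f\|^2\le bkN$ almost surely.

Independent standard normal variables and independent random signs are dithers with $K=1$. Any feedback can be *stopped* by replacing $f(s)$ with $f(s)\mathbf 1\{\sum_{s'\le s}f(s')^2\le bkN\}$. The result is a feedback of power at most $b$, and it equals $f$ whenever $\|f\|^2\le bkN$.

Throughout, $k$, $K$ and a power ceiling $b_0>0$ are fixed, and $\kappa_0=k\log(1+b_0)$. Positive constants $c,C,c_1,C_1,\dots$ depend only on these parameters. A constant $C_\delta$ may also depend on $\delta$. For $0\le b\le b_0$ we put

$$
\kappa=k\log(1+b),\qquad \ell=\sqrt{\kappa L},\qquad \Lambda=1+\ell,\qquad \Phi(\ell)=\sqrt{1+\ell}\,e^{-2\ell}.
$$

Note that $-2\le(\log\Phi)'\le-3/2$ and $\kappa\le kb\le C\kappa$.

**Tools for analysis.** We use the Fejér–Riesz theorem in the following form. An even nonnegative trigonometric polynomial $F$ of degree at most $m$ equals $|A|^2$ for a real polynomial $A$ of degree at most $m$. If $F>0$, one can take $A$ without zeros in the closed unit disk and with $A(0)>0$. In that case $A(0)^2=\exp\int\log F$.

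We also use two standard bounds. A trigonometric polynomial $F$ of degree at most $m$ satisfies Bernstein's inequality $\max|F'|\le m\max|F|$. For $\epsilon\le1$, the unit sphere of $\mathbb R^d$ has an $\epsilon$-net with at most $(3/\epsilon)^d$ points.

## 3. Main results

We state the singular value bounds first. We then apply them to input–output data and to the choice of depth.

### 3.1. Singular values of dithered Hankel matrices

**Theorem 3.** Let $w$ be a dither, $0\le b\le b_0$, $1\le L\le N$ and $0<\delta<1$.

(a) Suppose that

$$
N\ge C_1\big(L\Lambda^2+\Lambda^5+L\log(2L/\delta)\big). \tag{3}
$$

Then every feedback $f$ of power at most $b$ satisfies

$$
\Pr\big(\sigma_{\min}^2(H_L(f+w))\ge c_1N\Phi(\ell)\big)\ge1-\delta .
$$

(b) Whether or not (3) holds, some feedback $f$ of power at most $b$ satisfies

$$
\Pr\big(\sigma_{\min}^2(H_L(f+w))\le C_\delta N\Phi(\ell)\big)\ge1-\delta .
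$$

It is obtained by stopping a stable linear time-invariant filter of $w$.

The proof is in the appendix. A small singular value means that some filter of length $L$ nearly annihilates the signal. Feedback cannot cancel noise it has not yet seen, so it can suppress one frequency band only by adding power elsewhere. This is the principle behind Bode's sensitivity integral and Szegő's prediction formula, and Lemma 8 is a finite-sample version of it. Lemma 7 bounds how much a filter of length $L$ can gain from a given amount of added power. For part (b), a cascade of lossless lattice filters spreads the added power over all $k$ channels.

The same lemmas measure how unlikely it is for noise alone to produce such a signal.

**Theorem 4.** Let $w$ have independent standard normal entries. Let $\ell$ be any number in $[1,\sqrt{\kappa_0L}]$, and suppose $N\ge4L(\ell^2+\log 2L)$. Then

$$
\left|\frac LN\log\Pr\big(\sigma_{\min}^2(H_L(w))\le N\Phi(\ell)\big)+\frac{\ell^2}{2}\right|\le C\ell .
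$$

Setting $\varepsilon^2=\Phi(\ell)$ and letting $\ell\to\infty$ gives the formula in the introduction.

### 3.2. The noisy input–output matrix

Consider data

$$
y_t=\bar y_t+w^y_t,\qquad u_t=\bar u_t+w^u_t
$$

with $k$ channels in total. The clean output $\bar y_t$ is any function of the past. The command $\bar u_t$ is any function of the past and of $y_t$. Each noise vector is standard normal and independent of everything that precedes it. Other positive noise levels are handled by rescaling the channels.

**Corollary 5.** Let $b\le b_0$ and assume (3). With probability at least $1-\delta$, either $\|\bar y\|^2+\|\bar u\|^2>bkN$, or the stacked data matrix has full row rank and its pseudoinverse satisfies

$$
\left\|\begin{bmatrix}H_L(u)\\H_L(y)\end{bmatrix}^{+}\right\|^2\le\frac1{c_1N\Phi(\ell)} .
$$

*Proof.* Up to a permutation of rows, the matrix is $H_L(z)$ for $z_t=(y_t,u_t)$. Stop the feedback $(\bar y_t,\bar u_t)$ and apply Theorem 3(a). $\square$

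Lawrence et al. (2024, Section 3.2) discuss the $(L+n)$-th singular value for a linear plant of order $n$ driven in open loop. Corollary 5 bounds all $kL$ singular values, and both the plant and the controller may be nonlinear.

### 3.3. The critical depth

Statement (1) is equivalent to $\sigma_{\min}\to\infty$ in probability.

**Corollary 6.** Let $L$, $b\in[0,b_0]$ and the dither depend on $N$. Assume that $L=o(N/\log^2N)$ or that $bN/\log^4N\to\infty$. Then (1) holds for every sequence of feedbacks of power at most $b$ if and only if

$$
\tfrac12\log N+\tfrac14\log\log N-\sqrt{kL\log(1+b)}\to+\infty. \tag{4}
$$

For fixed $b>0$, this is condition (2).

*Proof.* Put $\ell_*=\frac12\log N+\frac14\log\log N$. Then $N\Phi(\ell_*)\to2^{-1/2}$. By the bounds on $(\log\Phi)'$, condition (4) is equivalent to $N\Phi(\ell)\to\infty$.

If (4) holds, then $\ell\le\log N$ for large $N$. Since $\kappa L=\ell^2$, either assumption gives $L=o(N/\log^2N)$. Hence (3) eventually holds with $\delta=1/N$, and Theorem 3(a) gives (1). If (4) fails, then $N\Phi(\ell)$ is bounded along a subsequence. Theorem 3(b) with $\delta=1/2$ then gives feedbacks for which (1) fails.

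The last claim follows from $\ell_*-\ell=(\ell_*^2-\kappa L)/(\ell_*+\ell)$. $\square$

## 4. More related work

The fundamental lemma of Willems et al. (2005) requires an input Hankel matrix of full row rank. Coulson et al. (2023) replace this condition by a lower bound on the smallest singular value, which is the quantity estimated here.

That added white noise provides excitation of fixed order under feedback is classical in adaptive control; see Lai and Wei (1986). Simchowitz et al. (2018) give finite-sample bounds under a martingale small-ball condition, whose parameters must be supplied for the process at hand. Tsiamis and Pappas (2021) show that weak excitation can make identification exponentially hard in the state dimension.

Onatski and Kargin (2024) study independent Gaussian samples with $L$ proportional to $N$, and prove that $\sigma_{\min}^2/N\to0$. That regime lies outside (3). They use frequency-shifted windows as test vectors, and we use similar windows in Lemma 9 to build a small net.

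Several other ingredients are borrowed. The recursion in Lemma 7 is Schur's algorithm, and its multilinear expansion is standard in nonlinear Fourier analysis (Tao and Thiele, 2012). The concentration matrices in Lemma 9 go back to Slepian (1978). Lemma 10 follows the approach of Meckes (2007), who bounds a Toeplitz norm by the maximum of a trigonometric polynomial. Each stage in Lemma 11 is a normalized lattice filter in the sense of Gray and Markel (1975).

## 5. Examples

These examples are computed from the theorems; no simulations are involved.

**Feedback as strong as the dither.** Take $k=b=1$. The critical depth is asymptotic to $\log^2N/(4\log2)$. At a fixed confidence level and for large $L$, the number of samples needed to guarantee $\sigma_{\min}\ge1$ has order

$$
L^{-1/4}\exp\big(2\sqrt{L\log2}\big).
$$

Without feedback, order $L\log L$ samples suffice.

**Weak feedback.** Take $b=N^{-\alpha}$ with $0<\alpha<1$. Treating $f$ as a perturbation, through $\|H_L(f)\|^2\le LbkN$, proves divergence only for $L\le cN^\alpha$. By Corollary 6, the critical depth is asymptotic to $N^\alpha\log^2N/(4k)$. Beyond it, feedback of vanishing power can prevent divergence, even at depths where the dither alone gives $\sigma_{\min}^2\asymp N$.

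## 6. Conclusion

For sub-Gaussian dither and feedback of bounded power, we have found the worst-case smallest singular value up to constants under (3). Within the range of Corollary 6, this decides exactly when it diverges. A stopped linear filter attains the worst case, so nonlinear and time-varying feedback can lower the singular value by only a further constant factor.

The results do not cover feedback power that grows with $N$. They also leave open the corner where $L$ is at least of order $N/\log^2N$ and the total feedback energy is $O(\log^4N)$.

## Proofs of Theorems 3 and 4

For a real vector $q\in\mathbb R^{kL}$, define

$$
\psi(q)=\int\log(1+|\hat q|^2).
$$

We prove five lemmas and then combine them.

### A.1. An extremal inequality

**Lemma 7.** Let $q\in\mathbb R^{kL}$, $\psi=\psi(q)$ and $\lambda=\sqrt{L\psi}$. Then

$$
\|q\|^2\le e^{\psi}\sqrt\lambda\,e^{2\lambda}/L.
$$

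*Proof.* Let $m=L-1$. Choose real polynomials $A,B$ of degree at most $m$ with $|B|^2=|\hat q|^2$ and $|A|^2=1+|B|^2$ on the circle. Take $A$ without zeros in the closed disk and with $A(0)=e^{\psi/2}$.

By the maximum principle, $|B/A|<1$ on the closed disk. Put $\tau=B(0)/A(0)$ and $\rho=\sqrt{1-\tau^2}$, and define polynomials

$$
A_1=\frac{A-\tau B}{\rho},\qquad B_1=\frac{B-\tau A}{\rho x}.
$$

Then $|A_1|^2-|B_1|^2=1$ on the circle, $A_1$ has no zeros in the closed disk, and $A_1(0)=\rho A(0)$.

If $m=0$, then $(A_1,B_1)=(1,0)$. If $m\ge1$, then $\deg B_1\le m-1$, so $|A_1|^2$ has no term $e^{\mathrm im\theta}$. Since $A_1(0)\ne0$, this forces $\deg A_1\le m-1$. Iterating and inverting each step gives $\tau_0,\dots,\tau_m\in(-1,1)$ with

$$
\begin{bmatrix}A\\B\end{bmatrix}=W(\tau_0)\cdots W(\tau_m)\begin{bmatrix}1\\0\end{bmatrix},
\qquad
W(\tau)=\frac1{\sqrt{1-\tau^2}}\begin{bmatrix}1&\tau x\\\tau&x\end{bmatrix}. \tag{5}
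$$

Evaluating at $x=0$ shows that $\psi=-\sum_j\log(1-\tau_j^2)\ge\sum_j\tau_j^2$.

Expand (5) according to the factors in which an off-diagonal entry is chosen. This gives

$$
B=e^{\psi/2}\sum_{r\text{ odd}}P_r,\qquad
P_r=\sum_{0\le j_1<\dots<j_r\le m}\tau_{j_1}\cdots\tau_{j_r}\,x^{j_1-j_2+\dots+j_r}.
$$

Let $r=2s+1$. For a tuple with exponent $t$,

$$
t=j_1+(j_3-j_2)+\dots+(j_r-j_{r-1}),
$$
$$
m-t=(j_2-j_1)+\dots+(j_{r-1}-j_{r-2})+(m-j_r).
$$

Each line is a sum of $s$ positive parts and one nonnegative part, and these parts determine the tuple. The number of tuples with exponent $t$ is therefore

$$
\binom ts\binom{m-t}s\le\frac{(L/2)^{2s}}{s!^2}.
$$

Apply Cauchy–Schwarz to each coefficient of $P_r$ and sum over $t$. Using $4^{-s}\binom{2s}s\le(2s+1)^{-1/2}$, we get

$$
\int|P_r|^2\le\frac{(L/2)^{2s}}{s!^2}\,\frac{\psi^r}{r!}
=\frac{\lambda^{2r}}{L\,r!^2}\;r\,4^{-s}\binom{2s}s
\le\frac{\sqrt r\,\lambda^{2r}}{L\,r!^2}.
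$$

Since $\|q\|^2=\int|B|^2$, the triangle inequality gives

$$
\|q\|\le \frac{e^{\psi/2}}{\sqrt L}\sum_{r\ge0}r^{1/4}\frac{\lambda^r}{r!}\le\frac{e^{\psi/2}}{\sqrt L}\lambda^{1/4}e^\lambda .
$$

The last step is Jensen's inequality for a Poisson variable of mean $\lambda$. $\square$

### A.2. The power needed to suppress one filter

**Lemma 8.** Let $L\le N$ and $q\in\mathbb R^{kL}$, with $0<\psi=\psi(q)\le\psi_0:=(1+\sqrt{\kappa_0})^2$. Define the matrix $G$ by $Gz=H_L(z)^\top q$. Then

$$
\det(I+G^\top G)\ge e^{(N-L)\psi}. \tag{6}
$$

Moreover, let $z=f+w$ for a feedback $f$ and a dither $w$, and let $\gamma>0$. With probability at least $1-e^{-\gamma}$,

$$
\|Gz\|^2+\|z\|^2-\|w\|^2\ge kN\big(e^{(N-L)\psi/(kN)}-1\big)-C\big(\psi\sqrt{N\gamma}+\gamma\big). \tag{7}
$$

*Proof.* Take $A$ as in Lemma 7. The vector $G^\top v$ is the convolution of $q$ and $v$. Hence

$$
v^\top(I+GG^\top)v=\int|A|^2|\hat v|^2\ge\|\mathsf Av\|^2,
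$$

where $\mathsf Av$ lists the first $N-L+1$ coefficients of $A\hat v$. The matrix $\mathsf A$ is triangular with diagonal entries $e^{\psi/2}$. Since $\det(I+G^\top G)=\det(I+GG^\top)$, this proves (6).

Completing squares from the last coordinate backward gives

$$
\|z\|^2+\|Gz\|^2=\sum_{s=1}^{kN}d_s\,(z(s)-g_s)^2,
$$

where $g_s$ is linear in $z(1),\dots,z(s-1)$ and $\prod_sd_s=\det(I+G^\top G)$. The number $d_s$ is the minimum of the left side subject to $z(1)=\dots=z(s-1)=0$ and $z(s)=1$. In particular, $d_s\ge1$.

For an upper bound, suppose that $s$ corresponds to time $t$. Place the Taylor coefficients of $x^tA(0)/A(x)$ in the channel of $s$, and zeros in the other channels. This signal is feasible. Extending both squared norms to all times and using Parseval's identity gives

$$
d_s\le\int(1+|\hat q|^2)\frac{A(0)^2}{|A|^2}=e^\psi .
$$

Put $h_s=f(s)-g_s$, which is $\mathcal F_{s-1}$-measurable. The left side of (7) is $\sum_sX_s$, where

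$$
X_s=(d_s-1)w(s)^2+2d_sh_sw(s)+d_sh_s^2 .
$$

Let $0<\eta\le\eta_0:=1/(4K^2e^{\psi_0})$. Cauchy–Schwarz and Definition 1 give

$$
\mathbb E_se^{-\eta X_s}\le e^{(4K^2\eta^2d_s^2-\eta d_s)h_s^2}\Big(\mathbb E_se^{-2\eta(d_s-1)w(s)^2}\Big)^{1/2}\le e^{-\eta(d_s-1)+C\eta^2\psi^2}.
$$

The first factor is at most one by the choice of $\eta_0$. For the second we used $e^{-x}\le1-x+x^2/2$ for $x\ge0$, together with $\mathbb E_sw(s)^4\le C$ and $d_s-1\le C\psi$.

Iterate over $s$ and apply Markov's inequality. With probability at least $1-e^{-\gamma}$,

$$
\sum_sX_s\ge\sum_s(d_s-1)-C\eta N\psi^2-\gamma/\eta .
$$

Choose $\eta=\min\{\eta_0,\psi^{-1}\sqrt{\gamma/N}\}$. Bounding $\sum_sd_s$ by (6) and the arithmetic–geometric mean inequality gives (7). $\square$

### A.3. A small family of test filters

A net of the whole unit sphere is too large when the feedback is weak and $L$ is large. After a slight increase in depth, it suffices to test filters concentrated near a single frequency.

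**Lemma 9.** Let $1\le M\le L$ and $r\ge3$ be integers, with $L'=L+M-1\le N$. There is a set $\mathcal Q$ of unit vectors in $\mathbb R^{kL'}$, with $\log|\mathcal Q|\le\log M+Cr^2L/M$, such that every signal $z$ satisfies

$$
\min_{q\in\mathcal Q}\|H_{L'}(z)^\top q\|\le\sqrt2\,\sigma_{\min}(H_L(z))+5e^{-r}\|H_{L'}(z)\| .
$$

*Proof.* Put $\beta=20\pi r/M$ and $\theta_j=2\pi j/M$ for $0\le j<M$. Distances between angles are taken modulo $2\pi$. We first find a unit vector $g\in\mathbb R^M$ such that, for every $\theta$,

$$
\frac1M\sum_j|\hat g(\theta-\theta_j)|^2=1,\qquad
\frac1M\sum_{j:\,|\theta-\theta_j|>\beta}|\hat g(\theta-\theta_j)|^2\le e^{-2r}. \tag{8}
$$

The identity holds for every unit $g$, because this average integrates trigonometric polynomials of degree below $M$ exactly. If $M\le20r$, the second sum is empty.

Otherwise, let $n=\lfloor M/r\rfloor\ge M/(2r)$ and $D(\theta)=n^{-1}\sum_{t<n}e^{\mathrm it\theta}$, and take $\hat g$ proportional to $D^r$. There are at most $M$ coefficients of $D^r$ and they sum to one, so $\int|D|^{2r}\ge1/M$. For $\beta<|\theta|\le\pi$ we have $|D|\le\pi/(n\beta)\le1/10$, and thus $|\hat g|^2\le M\,100^{1-r}|D|^2$. The average of $|D(\theta-\theta_j)|^2$ over $j$ is $1/n$. The second expression in (8) is therefore at most $2r\,100^{1-r}\le e^{-2r}$.

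Let $I_j$ be the set of angles within $\beta$ of $\theta_j$ or of $-\theta_j$. Define $S_j$ on $\mathbb C^{kL'}$ by

$$
q^*S_jq=\int\mathbf 1_{I_j^c}|\hat q|^2 .
$$

Since $I_j=-I_j$, this matrix is real symmetric, and $0\preceq S_j\preceq I$. Let $V_j\subset\mathbb R^{kL'}$ be spanned by its eigenvectors with eigenvalue at most $1/2$. Then

$$
\dim V_j\le2\operatorname{tr}(I-S_j)\le2kL'\,\frac{4\beta}{2\pi}\le\frac{160krL}M .
$$

Let $\mathcal Q$ be the union of $e^{-r}$-nets of the unit spheres of the $V_j$. It has the stated size.

Now fix $z$. Let $p$ be a unit vector attaining $\sigma_{\min}(H_L(z))$, and take any $\sigma>\sigma_{\min}(H_L(z))$. Define $q^{j}\in\mathbb C^{kL'}$ by $\hat q^{j}(\theta)=\hat g(\theta-\theta_j)\hat p(\theta)$. Then

$$
(H_{L'}(z)^\top q^{j})_t=\sum_{a=0}^{M-1}g_ae^{-\mathrm ia\theta_j}(H_L(z)^\top p)_{t+a}.
$$

Parseval's identity and (8) give

$$
\frac1M\sum_j\Big(\sigma^{-2}\|H_{L'}(z)^\top q^{j}\|^2+e^{2r}(q^{j})^*S_jq^{j}\Big)\le2=\frac2M\sum_j\|q^{j}\|^2 .
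$$

Each quadratic form here is the sum of its values on the real and imaginary parts of $q^j$. Normalizing a suitable one of these parts gives an index $j$ and a real unit vector $q$ with

$$
\|H_{L'}(z)^\top q\|\le\sqrt2\,\sigma,\qquad q^\top S_jq\le2e^{-2r}.
$$

The second inequality puts $q$ within $2e^{-r}<1$ of $V_j$. Hence $q$ is within $4e^{-r}$ of the unit sphere of $V_j$, and within $5e^{-r}$ of $\mathcal Q$. Apply the triangle inequality and let $\sigma$ decrease to $\sigma_{\min}(H_L(z))$. $\square$

**Lemma 10.** Let $w$ be a dither, $L\le N$ and $\gamma>0$. With probability at least $1-e^{-\gamma}$,

$$
\|H_L(w)\|^2\le C(N+L\log 2L+L\gamma).
$$

*Proof.* Split $w$ into $J=\lceil N/L\rceil$ consecutive time blocks $w^{[j]}$ of length $L$, the last possibly shorter. Put $F=\sum_j|\hat w^{[j]}|^2$. Each column of $H_L(w)$ meets at most two blocks. So for every real unit vector $q$,

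$$
\|H_L(w)^\top q\|^2\le2\int|\hat q|^2F\le2\max F .
$$

The degree of $F$ is below $L$. By Bernstein's inequality, $\max F$ is at most twice its maximum over $7L$ equally spaced angles.

Fix one angle $\theta$. Given the past of block $j$, each of the $2k$ real coordinates $X$ of $\hat w^{[j]}(\theta)$ is sub-Gaussian with variance proxy $K^2L$. It therefore satisfies $\mathbb Ee^{X^2/(4K^2L)}\le\sqrt2$ conditionally. Convexity and iteration over the blocks give

$$
\mathbb Ee^{F(\theta)/(8kK^2L)}\le2^{J/2}.
$$

Markov's inequality and a union bound over the $7L$ angles finish the proof. $\square$

### A.4. A filter that attains the bound

**Lemma 11.** Let $L\le N$, $n=\lfloor L/k\rfloor\ge2$ and $2/n\le a\le1$. There is a stable causal linear time-invariant filter whose matrix $T$ on the first $N$ samples is lower triangular, has all diagonal entries equal to $(\cosh a)^{-n}$, and satisfies $\|T\|\le1$. For every dither $w$,

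$$
\mathbb E\,\sigma_{\min}^2(H_L(Tw))\le CN\Phi(kna).
$$

*Proof.* Put $\tau=\tanh a$ and $[A\;\;B]^\top=W(\tau)^n[1\;\;0]^\top$, with $W$ from (5). These polynomials have degree at most $n-1$, and $A(0)=(\cosh a)^n$. Multiplication by $W(\tau)$ changes $|A|^2-|B|^2$ into $|A|^2-|x|^2|B|^2$. By induction, $|A|^2-|B|^2\ge1$ on the closed disk, with equality on the circle. In particular, $1/A$ is a stable causal filter.

Let $A^\sharp=x^nA(1/x)$ and $B^\sharp=x^nB(1/x)$. Then $B^\sharp(0)=0$ and $AA^\sharp-BB^\sharp=x^n$. Interpret $x$ as the unit delay, with all signals zero at negative times. Write $w^{(i)}$ for channel $i$ of $w$. Starting from $\xi^{(0)}=0$, define

$$
\begin{bmatrix}v^{(i)}\\\xi^{(i)}\end{bmatrix}
=\frac1A\begin{bmatrix}1&-B^\sharp\\B&x^n\end{bmatrix}
\begin{bmatrix}w^{(i)}\\\xi^{(i-1)}\end{bmatrix},\qquad i=1,\dots,k,
$$

and set $Tw=v$. The transfer matrix is unitary on the circle, so $w\mapsto(v,\xi^{(k)})$ preserves total energy. Hence $\|T\|\le1$. Since $B^\sharp(0)=0$, the entry $v^{(i)}_t$ equals $w^{(i)}_t/A(0)$ plus terms from earlier times. This gives the triangular form.

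The recursion implies $\xi^{(i)}=Bv^{(i)}+A^\sharp\xi^{(i-1)}$. Therefore

$$
\xi^{(k)}=\sum_{i=1}^k(A^\sharp)^{k-i}B\,v^{(i)}=\sum_{i=1}^k\Big(\frac{x^n}A\Big)^{k-i}\frac BA\,w^{(i)}. \tag{9}
$$

The polynomials in the first sum have degree at most $kn-1\le L-1$. Their coefficients, in reverse order, form a vector $p\in\mathbb R^{kL}$ with

$$
H_L(v)^\top p=(\xi^{(k)}_{L-1},\dots,\xi^{(k)}_{N-1})^\top,\qquad \|p\|^2\ge\int|B|^{2k}.
$$

The entries of $w$ are orthonormal random variables. The second sum in (9) thus gives $\mathbb E(\xi^{(k)}_t)^2\le k\int|B/A|^2$. Consequently,

$$
\mathbb E\,\sigma_{\min}^2(H_L(v))\le kN\,\frac{\int|B/A|^2}{\int|B|^{2k}}. \tag{10}
$$

It remains to estimate the two integrals. On the circle, $e^{-\mathrm i\theta/2}W(\tau)$ has determinant one and half-trace $\chi=\cosh a\cos(\theta/2)$. By the Cayley–Hamilton theorem,

$$
|B|=\sinh a\,|U_{n-1}(\chi)|,
$$

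where $U_{n-1}$ is the Chebyshev polynomial of the second kind.

If $|\sin(\theta/2)|>\tau$, then $|\chi|<1$ and

$$
|B|^2\le\frac{\sinh^2a}{1-\chi^2}=\frac{\tau^2}{\sin^2(\theta/2)-\tau^2},
$$

so $|B/A|^2\le\tau^2/\sin^2(\theta/2)$. It follows that $|B/A|^2\le\min\{1,\pi^2a^2/\theta^2\}$ for all $|\theta|\le\pi$. Hence $\int|B/A|^2\le2a$.

If $|\theta|\le\sqrt{a/n}$, then $2/n\le a\le1$ gives

$$
\cosh a-\chi\le\frac a{2n}\le\cosh a-\cosh(a-1/n).
$$

So $\chi=\cosh a'$ for some $a'\in[a-1/n,a]$, and

$$
|B|=\sinh a\,\frac{\sinh na'}{\sinh a'}\ge\sinh(na-1)\ge ce^{na}.
$$

Thus $\int|B|^{2k}\ge c\sqrt{a/n}\,e^{2kna}$. The right side of (10) is at most $CN\sqrt{na}\,e^{-2kna}\le CN\Phi(kna)$. $\square$

### A.5. Proof of Theorem 3(a)

From now on, $R=N/L$, so that $N\kappa=R\ell^2$. Apply Lemma 9 with $M=\lceil L/\Lambda\rceil$ and $r=\lceil C_2\Lambda\rceil$. We will choose $C_2\ge3$ first and $C_1\ge2$ afterward. We have

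$$
L'\le L(1+1/\Lambda)\le2L\le N,\qquad \log|\mathcal Q|\le\log L+CC_2^2\Lambda^3 .
$$

Put $\psi=(\ell^2+\Lambda)/L$, so that $\psi\le\Lambda^2/L\le\psi_0$. For each $q\in\mathcal Q$, choose $\mu_q>0$ with $\psi(\sqrt{\mu_q}\,q)=\psi$. Since $L'\psi\le\Lambda^2+\Lambda\le(\ell+2)^2$, Lemma 7 gives

$$
\mu_q\le\frac{C\Lambda}{L\,\Phi(\ell)}. \tag{11}
$$

Also,

$$
(N-L')\psi\ge N\kappa+R\Lambda-2\Lambda^2. \tag{12}
$$

Let $z=f+w$. Each of the following three events has probability at least $1-\delta/3$.

1. We have $\|H_{L'}(z)\|\le C\Lambda\sqrt N$, with $C$ independent of $C_1$ and $C_2$. This follows from Lemma 10, condition (3) and $\|H_{L'}(f)\|^2\le L'\|f\|^2\le C\ell^2N$.

2. We have $\|z\|^2-\|w\|^2\le bkN+C\ell\sqrt{R\log(3/\delta)}$. Indeed, the left side is $\|f\|^2+2\langle f,w\rangle$. The variable $\exp(\lambda\langle f,w\rangle-K^2\lambda^2\|f\|^2/2)$ has mean at most one. Hence $\langle f,w\rangle$ is sub-Gaussian with variance proxy $K^2bkN\le C\ell^2R$.

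3. Inequality (7) holds at depth $L'$ for all the vectors $\sqrt{\mu_q}\,q$, with $\gamma=\log(3|\mathcal Q|/\delta)$.

Work on their intersection. The function $x\mapsto kN(e^{x/(kN)}-1)$ equals $bkN$ at $x=N\kappa$ and has slope at least one for $x\ge0$. Also $R\ge2\Lambda$ by (3). Combining (7), (12) and the second event gives, for every $q\in\mathcal Q$,

$$
\mu_q\|H_{L'}(z)^\top q\|^2\ge R\Lambda-2\Lambda^2-C\Big(\psi\sqrt{N\gamma}+\gamma+\ell\sqrt{R\log(3/\delta)}\Big). \tag{13}
$$

By (3), each of $\Lambda^2$, $\Lambda^5/L$ and $\log(2L/\delta)$ is at most $R/C_1$. Let $C'$ denote constants that may depend on $C_2$ but not on $C_1$. Since $\gamma\le C'(\Lambda^3+\log(2L/\delta))$, we obtain

$$
\gamma\le C'R\Lambda/C_1,\qquad \psi\gamma\le C'R/C_1,\qquad \psi N\le R\Lambda^2 .
$$

The terms subtracted in (13) therefore total at most $C'R\Lambda/\sqrt{C_1}$. For large $C_1$, the right side of (13) is at least $R\Lambda/2$. By (11),

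$$
\min_{q\in\mathcal Q}\|H_{L'}(z)^\top q\|\ge c\sqrt{N\Phi(\ell)},
$$

with $c$ independent of $C_1$ and $C_2$. Lemma 9 and the first event now give

$$
\sqrt2\,\sigma_{\min}(H_L(z))\ge c\sqrt{N\Phi(\ell)}-C\Lambda e^{-C_2\Lambda}\sqrt N .
$$

Since $\sqrt{\Phi(\ell)}\ge e^{-\Lambda}$, a large enough $C_2$ makes the second term at most half of the first, uniformly in $\ell$. $\square$

### A.6. Proof of Theorem 3(b)

We choose a constant $D\ge1$ below, and then a large constant $\ell_0\ge2D$. Both may depend on $\delta$.

If $\ell\le\ell_0$, take $f=0$. The first row of $H_L(w)$ shows that $\mathbb E\sigma_{\min}^2\le N$. Markov's inequality and $\Phi(\ell)\ge\Phi(\ell_0)$ prove the claim.

Suppose that $\ell>\ell_0$, so that $L\ge\ell_0^2/\kappa_0$. Put $n=\lfloor L/k\rfloor$ and define $a>0$ by $kna^2=\kappa(1-D/\ell)$. Then

$$
\ell\ge kna\ge\ell(1-k/L)(1-D/\ell)\ge\ell-D-k\sqrt{\kappa_0}. \tag{14}
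$$

For large $\ell_0$ we have $2/n\le a\le1$, so Lemma 11 applies. Define

$$
1+b'=(\cosh a)^{2n},\qquad z=\sqrt{1+b'}\,Tw,\qquad f=z-w .
$$

The matrix $\sqrt{1+b'}\,T$ is lower triangular with unit diagonal, so $f$ is a feedback. From $\cosh^2a\le e^{a^2}$ we get $1+b'\le(1+b)^{1-D/\ell}$. Therefore

$$
kN(b-b')\ge kN\log\frac{1+b}{1+b'}\ge\frac{N\kappa D}\ell=D\ell R .
$$

Since $\|T\|\le1$, we have $\|z\|^2\le(1+b')\|w\|^2$. Equivalently,

$$
\|f\|^2\le b'kN+Y,\qquad Y=b'(\|w\|^2-kN)-2\langle f,w\rangle .
$$

Both terms of $Y$ are sums of martingale differences. Thus $\mathbb EY=0$, which gives $\mathbb E\|f\|^2\le bkN$. In turn,

$$
\mathbb EY^2\le C\big(b^2N+\mathbb E\|f\|^2\big)\le C\ell^2R .
$$

Chebyshev's inequality and $R\ge1$ yield $\Pr(\|f\|^2>bkN)\le C/D^2$. Choose $D$ so that this is at most $\delta/2$.

By Lemma 11 and (14), $\mathbb E\sigma_{\min}^2(H_L(z))\le C_\delta N\Phi(\ell)$. Markov's inequality gives the claimed bound for $z$, with a larger $C_\delta$, except with probability $\delta/2$. Stopping $f$ changes the signal with probability at most $\delta/2$. $\square$

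### A.7. Proof of Theorem 4

*Upper bound.* Put $\Lambda=1+\ell$ and $\kappa=\ell^2/L$. Define $\mathcal Q$, $\psi$ and $\mu_q$ as in Section A.5. The hypothesis gives $R\ge2\Lambda$. So (11) holds, and (12) gives $(N-L')\psi\ge R\ell^2$.

By Lemma 10, $\|H_{L'}(w)\|\le C\Lambda\sqrt N$ except with probability $e^{-R\ell^2}$. Choose $C_2$ so that the last term in Lemma 9 is then at most $\sqrt{N\Phi(\ell)}$. If in addition $\sigma_{\min}^2(H_L(w))\le N\Phi(\ell)$, then Lemma 9 and (11) give a vector $q\in\mathcal Q$ with

$$
\mu_q\|H_{L'}(w)^\top q\|^2\le CR\ell .
$$

For Gaussian $w$ we have $\mathbb Ee^{-\|Gw\|^2/2}=\det(I+G^\top G)^{-1/2}$. By (6) and Markov's inequality, each $q$ satisfies the last display with probability at most $\exp(-R\ell^2/2+CR\ell)$. Finally, $\log|\mathcal Q|\le\log L+C\Lambda^3\le CR\ell$. A union bound proves the upper estimate.

*Lower bound.* Let $\mathcal A$ be the set of signals $v$ with $\sigma_{\min}^2(H_L(v))\le N\Phi(\ell)$. Fix a constant $D\ge2k$ such that $C\Phi(\ell+D)\le\Phi(\ell)/2$ for all $\ell$, where $C$ is the constant of Lemma 11.

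Suppose first that $L$ exceeds a large constant $L_0$. Put $n=\lfloor L/k\rfloor$ and $a=(\ell+D)/(kn)$. Since $\ell\le\sqrt{\kappa_0L}$, we have $2/n\le a\le1$ and $kna^2\le(\ell^2+C\ell)/L$. Lemma 11 and Markov's inequality give $\Pr(Tw\in\mathcal A)\ge1/2$.

Let $\varphi$ be the standard normal density on $\mathbb R^{kN}$. Because $\|T\|\le1$, we have $\varphi(Tv)\ge\varphi(v)$. A change of variables gives

$$
\Pr(w\in\mathcal A)=\det T\int_{T^{-1}\mathcal A}\varphi(Tv)\,dv\ge\tfrac12(\cosh a)^{-knN}\ge\tfrac12e^{-Nkna^2/2}\ge e^{-R\ell^2/2-CR\ell}.
$$

If $L\le L_0$, then $\ell$ is bounded. With probability at least $e^{-CN}\ge e^{-CL_0R\ell}$, every entry in the first row of $H_L(w)$ has modulus at most $\sqrt{\Phi(\ell)}$. On that event $w\in\mathcal A$. $\square$
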